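\documentclass[12pt]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[authoryear, round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\adj}{\mathrm{adj}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Illustration}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof and a correction of the\\[3pt]
recovery criterion for causal discovery\\[6pt]
under test-wise deletion}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

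\bigskip
{\large\bfseries ABSTRACT}

Test-wise deletion allows the PC-algorithm to be run on incomplete data. The main
theorem of Witte, Foraita and Didelez (2021) states that, under faithfulness and
faithful observability, the oracle version of this procedure finds the true
equivalence class exactly when their admissible separator condition holds. We give a
short proof that the condition is sufficient, based on one observation about the
components of a moral graph. Necessity cannot be proved as stated, because it is
false: we give a counterexample with six binary variables, only one of which is
incomplete. Our argument yields two correct forms of the equivalence instead. The
unchanged condition characterises recovery from every valid starting graph. Recovery
in a single run is characterised by taking the separators from the algorithm's working
graph rather than from the true graph. We also show that faithfulness has to cover the
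joint response indicator of each test, as it implicitly does in the original proof.

\textbf{Keywords:} causal discovery, missing values, missingness graphs,
moralisation, PC-algorithm

\section{Introduction}

The PC-algorithm \citep{SGS2000} reconstructs a causal graph from conditional
independence tests. When values are missing, each test can be run on those records in
which its own variables are observed. This is known as test-wise deletion
\citep{Strobl2018}. \citet{Tu2019} showed that, under suitable assumptions, it can
leave false edges in the graph but does not remove true ones.
\citet[Proposition~2]{Witte2021} then stated that the correct output is obtained if and
only if their \textit{admissible separator condition} holds.\footnote{All statements
about this work refer to the preprint of August 2021.} Their proof has two
preliminary lemmas. The first, on dependencies, is imported from \citet{Tu2019}. The
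second, on independencies, builds on \citet[Theorem~6]{Didelez2010} and uses the weak
transitivity of d-separation \citep{Pearl1988}. Recent work such as
\citet{Robinson2026} concerns the calibration of the tests; we are not aware of another
proof of the criterion, or of a correction.

In this paper, we replace both lemmas by one argument of a few lines, which needs
neither the result of \citet{Tu2019} nor the weak transitivity theorem. If a test finds
\(X\) and \(Y\) to be independent, then they lie in different components of a certain
undirected graph, and the response indicator of the test cannot lie in both. This
gives the `if' direction in full. We do not prove the `only if' direction as
stated: we disprove it, and prove two corrected versions.

\subsection{Motivating example: a useful false edge}

PC draws its conditioning sets from the neighbours in its working graph, and these
need not be neighbours in the true graph. In DAG~1 of Figure~\ref{fig:dags}, no set of
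true neighbours of \(X\) or of \(Y\) can remove the edge \(X-Y\) under test-wise
deletion. However, the false edge \(B-Y\) survives long enough for PC to condition on
\(B\), which does remove \(X-Y\). The edge \(B-Y\) is removed later, and the output is
correct. The original necessity argument overlooks this possibility when it infers,
from the removal of an edge, that a set of true neighbours was available to remove it.
Related effects of the changing working graph are known for finite samples
\citep{Colombo2014, Li2019}; here the effect occurs with an oracle.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node at (0,1.2) {1)};
\node (X) at (0,0) {\(X\)};   \node (A) at (1.4,0) {\(A\)};
\node (B) at (2.8,0) {\(B\)}; \node (C) at (4.2,0) {\(C\)};
\node (Y) at (5.6,0) {\(Y\)}; \node (U) at (2.1,1.2) {\(U\)};
\node (R) at (2.8,-1.3) {\(R_C\)};
\foreach \s/\e in {X/A,U/A,U/B,A/B,B/C,C/Y,X/R,Y/R} {\draw[->] (\s) -- (\e);}
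\node at (8,1.2) {2)};
\node (X2) at (8,0) {\(X\)};      \node (A2) at (9.4,0) {\(A\)};
\node (C2) at (10.8,0) {\(C\)};   \node (Y2) at (12.2,0) {\(Y\)};
\node (U2) at (10.1,1.2) {\(U\)}; \node (R2) at (10.1,-1.3) {\(R_C\)};
\foreach \s/\e in {X2/A2,U2/A2,U2/C2,A2/C2,C2/Y2,X2/R2,Y2/R2} {\draw[->] (\s) -- (\e);}
\end{tikzpicture}
\caption{Two missingness DAGs that violate the admissible separator condition. Only
\(C\) is incomplete. For DAG~1, both versions of PC return the true CPDAG. For DAG~2,
only the stable version does.}
\label{fig:dags}
\end{figure}

\subsection{Outline}

Sections~\ref{sec:background} and~\ref{sec:missing} fix the notation and the
assumptions. Section~\ref{sec:recovery} states the result and gives the
counterexamples, and Section~\ref{sec:conclusions} concludes. The proof is in
Appendix~\ref{app:proof}. Appendix~\ref{app:examples} verifies that the
counterexamples satisfy the assumptions claimed for them.

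\section{Background on graphs and the PC-algorithm}
\label{sec:background}

\subsection{Graphs}

\textbf{Paths and d-separation.} Let \(\cD\) be a directed acyclic graph (DAG), and
write \(\adj(X,\cD)\) for the nodes adjacent to \(X\). Every node counts as its own
ancestor and descendant. An inner node of a path is a \textit{collider} if both of its
edges on the path point towards it. A path is \textit{open} given \(\bZ\) if all its
colliders have a descendant in \(\bZ\) and its other inner nodes are outside \(\bZ\).
Two sets of nodes are \textit{d-separated} by \(\bZ\) if no such path joins them.
Adjacent nodes are never d-separated. Non-adjacent nodes are d-separated by the parents
of whichever comes later in a topological order.

\textbf{Distributions.} A distribution is \textit{Markov} to \(\cD\) if its density
\(f\) is the product of the conditional densities of the nodes given their parents.
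Then d-separation implies conditional independence. The distribution is
\textit{faithful} to \(\cD\) if the reverse implication holds as well.

\textbf{Equivalence classes.} The \textit{skeleton} of a DAG is obtained by ignoring
directions. A \textit{v-structure} is a path \(X\to W\leftarrow Y\) with non-adjacent
end points. The DAGs sharing a skeleton and v-structures are represented by one
completed partially directed acyclic graph (CPDAG). Given the skeleton and the
v-structures of a DAG, the rules of \citet{Meek1995a} return its CPDAG.

\subsection{The PC-algorithm}

PC maintains an undirected \textit{working graph} on the variables \(\bV\), which is
usually complete at the start. In round \(\ell=0,1,\dots,|\bV|-2\), it visits, in some
order, every ordered pair \((X,Y)\) that is still adjacent. It \textit{tries} the sets
\(\bZ\) consisting of \(\ell\) neighbours of \(X\) other than \(Y\), until the test of
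\(X\ind Y\mid\bZ\) accepts one. In that case it deletes \(X-Y\) and records \(\bZ\).
The original version uses the current neighbours, whereas the stable version
\citep{Colombo2014} uses the neighbours at the beginning of the round. After the last
round, each path \(X-W-Y\) with non-adjacent end points becomes a v-structure if \(W\)
is not in the set recorded for \(X\) and \(Y\). Finally, Meek's rules are applied.

We also allow other starting points. A \textit{valid start} is an undirected graph on
\(\bV\) together with, for each absent edge, a recorded subset of \(\bV\) that
d-separates its end points in the true DAG. The complete graph is always a valid start.

\section{Missingness graphs and assumptions}
\label{sec:missing}

Each incomplete variable \(V\in\bV\) has a response indicator \(R_V\), equal to 1 when
\(V\) is observed and to 0 otherwise. These indicators form the set
\(\mathbf{R}(\bV)\). A \textit{missingness DAG} \citep{Mohan2013} is a DAG \(\cD\) on
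\(\bV\cup\mathbf{R}(\bV)\) with no edge from an indicator into \(\bV\). The
\textit{true} skeleton and CPDAG are those of the subgraph induced by \(\bV\), and an
edge is \textit{false} if it is not in the true skeleton.

Consider a test of distinct \(X,Y\in\bV\) given \(\bZ\subseteq\bV\setminus\{X,Y\}\).
Let \(R=R^{XY\bZ}\) indicate that all variables in the test are observed, where
\(\mathrm{P}(R=1)>0\). We call \(\bZ\) \textit{accepted} for \((X,Y)\) if
\[X\ind Y\mid(\bZ,R=1).\]
\textit{Oracle test-wise-deletion PC} is PC with this acceptance rule. If all variables
in the test are complete, then \(R\) is constant and acceptance just means
\(X\ind Y\mid\bZ\). Otherwise, following \citet[Section~3.2]{Witte2021}, we add \(R\)
to \(\cD\) as a common child of the indicators involved, and call the result
\(\cD_R\). Since \(R\) is a function of its parents, the Markov property carries over
from \(\cD\) to \(\cD_R\).

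The assumptions are as follows, where \(R\) ranges over the non-constant test
indicators.

\textbf{(A1) Faithfulness.} The distribution of \(\bV\cup\mathbf{R}(\bV)\) is Markov
and faithful to \(\cD\), and faithfulness covers the node \(R\): if
\(X\ind Y\mid(\bZ,R)\), then \(\bZ\cup\{R\}\) d-separates \(X\) and \(Y\) in \(\cD_R\).

\textbf{(A2) Faithful observability} \citep{Tu2019}\textbf{.} The statements
\(X\ind Y\mid(\bZ,R=1)\) and \(X\ind Y\mid(\bZ,R=0)\) are equivalent.

\citet{Witte2021} do not list the last clause of (A1) separately, but their proof
treats \(R\) as a node of a faithful DAG when it applies weak transitivity to it.
Illustration~\ref{ex:faith} shows that their theorem has to be read in this way, since
otherwise the `if' direction is false too.

\section{Recovery of the CPDAG under test-wise deletion}
\label{sec:recovery}

\subsection{The criterion}

\begin{definition}[Admissible separator condition; \citealp{Witte2021}]
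\label{def:asc}
A set \(\bZ\subseteq\bV\setminus\{X,Y\}\) is an \emph{admissible separator} for
\((X,Y)\) if, with \(R=R^{XY\bZ}\),
\begin{enumerate}
\item[(i)] \(X\ind Y\mid\bZ\),
\item[(ii)] \(\bZ\subseteq\adj(X,\cD)\) or \(\bZ\subseteq\adj(Y,\cD)\),
\item[(iii)] \(R\ind X\mid(Y,\bZ)\) or \(R\ind Y\mid(X,\bZ)\).
\end{enumerate}
The \emph{admissible separator condition} requires such a set for every two nodes of
\(\bV\) that are not adjacent in \(\cD\).
\end{definition}

\begin{proposition}
\label{prop:main}
Assume (A1) and (A2). The following hold for oracle test-wise-deletion PC, in either
version and with any order of visits.
\begin{enumerate}
\item[(a)] Under the admissible separator condition, it recovers the true CPDAG from
the complete graph, and from every other valid start.
\item[(b)] If it recovers the true CPDAG from every valid start, then the admissible
separator condition holds.
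\item[(c)] A single run from a valid start recovers the true CPDAG if and only if, for
each false edge of the start, one of the sets tried satisfies (i) and (iii).
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:proof} for the proof. Part (a) contains the `if' direction of
\citet{Witte2021}, and (a) and (b) together determine what their condition is
equivalent to. For the complete starting graph, (c) is their equivalence with (ii)
replaced by the requirement that the algorithm tries \(\bZ\).

\subsection{Why the original statement has to be changed}

For both DAGs in Figure~\ref{fig:dags}, almost all binary distributions Markov to the
DAG satisfy (A1) and (A2); see Appendix~\ref{app:examples}. Fix such a distribution. If
a test does not involve \(C\), then \(\bZ\) is accepted exactly when it d-separates
the pair. If it involves \(C\), then \(\bZ\cup\{R_C\}\) has to d-separate the pair. All
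nodes are ancestors of \(R_C\), so by the moralisation criterion
(Appendix~\ref{app:proof}) this means that \(\bZ\) separates the pair in the undirected
graph
\[\mathcal{H}=\text{the true skeleton with the edges \(X-U\) and \(X-Y\) added.}\]
We use two facts from Appendix~\ref{app:proof}: a set is accepted exactly when it
satisfies (i) and (iii), and an edge with an admissible separator is always deleted.

\begin{example}[The condition is not necessary]
\label{ex:counter}
DAG~1 has nine non-adjacent pairs in \(\bV\). Eight have an admissible separator:
\begin{center}
\begin{tabular}{lll}
\toprule
Pair & Accepted set & Adjacent to \\
\midrule
\((X,U)\) & \(\emptyset\) & \\
\((X,B)\) & \(\{A,U\}\) & \(B\) \\
\((A,Y)\), \((U,Y)\) & \(\{B\}\) & \(A\) and \(U\) \\
\((X,C)\), \((A,C)\), \((U,C)\) & \(\{B,Y\}\) & \(C\) \\
\((B,Y)\) & \(\{A,U,C\}\) & \(B\) \\
\bottomrule
\end{tabular}
\end{center}
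For the ninth pair \((X,Y)\), condition (ii) allows only \(\emptyset\), \(\{A\}\) and
\(\{C\}\). The first leaves \(X\to A\to B\to C\to Y\) open. The second leaves
\(X\to A\leftarrow U\to B\to C\to Y\) open. The third is rejected because \(X-Y\) is an
edge of \(\mathcal{H}\). So the admissible separator condition fails.

Now run PC from the complete graph. The edge \(B-Y\) survives rounds 0 and 1: a set
without \(C\) leaves \(B\to C\to Y\) open, and \(\{C\}\) leaves the path \(B-A-X-Y\) in
\(\mathcal{H}\). Hence \(\{B\}\) is available for the pair \((Y,X)\) in round 1. It is
accepted, as every path from \(X\) to \(Y\) either is \(X\to R_C\leftarrow Y\) or ends
in \(B\to C\to Y\). Thus all nine false edges are deleted. By
Proposition~\ref{prop:main}(c), PC returns the true CPDAG, in either version and with
any order of visits.
\end{example}

One might hope to repair the statement with a different condition on the DAG and the
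distribution. No such condition can serve both versions of PC, as the original one was
meant to.

\begin{example}[Recovery depends on the version of PC]
\label{ex:versions}
In DAG~2, the pairs \((X,U)\), \((X,C)\) and \((A,Y)\) have the admissible separators
\(\emptyset\), \(\{A,U,Y\}\) and \(\{X,U,C\}\), respectively. The other false edges are
\(X-Y\) and \(U-Y\). The only accepted set for \((X,Y)\) is \(\{A,U\}\). A set is
accepted for \((U,Y)\), or for \((A,Y)\), exactly when it contains \(C\) and \(X\).
Starting from the complete graph, \(Y\) is therefore still adjacent to all other nodes
when round~2 begins, while \(X-U\) has been deleted in round~0.

The stable version deletes both \(X-Y\) and \(U-Y\) in round~2 and returns the true
CPDAG. The original version can delete \(X-Y\) only while \(U-Y\) is present, and
\(U-Y\) only while \(X-Y\) is present. It always retains a false edge.
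\end{example}

\subsection{The scope of the faithfulness assumption}

\begin{example}[Faithfulness must cover \(R\)]
\label{ex:faith}
Let \(\bV=\{X,Y\}\) be binary, and let \(\mathrm{P}(X=x,Y=y,R_X=r,R_Y=s)\) be \(1/40\)
times the \((x,y)\) entry of \(N_{rs}\), where
\[N_{11}=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
N_{10}=N_{01}=\begin{pmatrix}1&2\\2&3\end{pmatrix},\qquad
N_{00}=\begin{pmatrix}2&4\\4&10\end{pmatrix}.\]
No conditional independence holds among these four variables
(Appendix~\ref{app:examples}), so the distribution is faithful to the complete DAG with
order \(X,Y,R_X,R_Y\). The admissible separator condition is vacuous. Both \(N_{11}\)
and \(N_{10}+N_{01}+N_{00}\) have rank one, so \(X\) and \(Y\) are independent given
either value of \(R=R_XR_Y\). Hence (A2) holds, and yet PC deletes the true edge
\(X-Y\). Only the last clause of (A1) is violated.
\end{example}

\section{Conclusions}
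\label{sec:conclusions}

Conditions (i) and (iii) of Definition~\ref{def:asc} say precisely that a set is
accepted under test-wise deletion, and this can be read off one moral graph. Condition
(ii) says that the set remains available whichever false edges have already been
deleted. The admissible separator condition is therefore sufficient for recovery, and
necessary for recovery from every valid start. The usual run from the complete graph
can succeed without it.

\appendix

\section{Accepted sets and the proof of Proposition~\ref{prop:main}}
\label{app:proof}

We use the standard undirected form of d-separation \citep{Lauritzen1990}. The
\textit{moral graph} of a set of nodes is formed by restricting the DAG to the
ancestors of that set, joining any two parents of a common child, and dropping the
directions.

\textbf{Moralisation criterion.} For disjoint sets \(\mathbf{A},\mathbf{B},\mathbf{S}\),
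the set \(\mathbf{S}\) d-separates \(\mathbf{A}\) and \(\mathbf{B}\) if and only if it
meets every path between them in the moral graph of
\(\mathbf{A}\cup\mathbf{B}\cup\mathbf{S}\).

The next lemma has the content of Lemmas~5 and~6 of \citet{Witte2021} together. Its
easy direction is part of Theorem~6 of \citet{Didelez2010}, who also use moral graphs
with a selection node. That the indicators are childless was exploited by
\citet{Tu2019} to obtain (i). Here (i) and (iii) are obtained in a single step.

\begin{lemma}
\label{lem:accept}
Under (A1) and (A2), a set \(\bZ\) is accepted for \((X,Y)\) if and only if it
satisfies (i) and (iii).
\end{lemma}

\begin{proof}
This is trivial if \(R\) is constant, so suppose it is not. If (i) holds and, say,
\(R\ind X\mid(Y,\bZ)\), then
\(f(x\mid y,\mathbf{z},R=1)=f(x\mid y,\mathbf{z})=f(x\mid\mathbf{z})\), so \(\bZ\) is
accepted.

Conversely, let \(\bZ\) be accepted, and let \(\cM\) be the moral graph of
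\(\{X,Y,R\}\cup\bZ\) in \(\cD_R\). By (A2) and (A1), \(\bZ\cup\{R\}\) separates \(X\)
from \(Y\) in \(\cM\). As \(R\) has no children, its neighbours in \(\cM\) are its
parents. These are pairwise adjacent, so any path through \(R\) can bypass it. Hence
\(X\) and \(Y\) lie in different components of \(\cM-\bZ\). One of the two, say that of
\(X\), does not contain \(R\). Then \(\bZ\) separates \(X\) from \(\{Y,R\}\) in
\(\cM\), so \(X\ind(Y,R)\mid\bZ\). This gives both (i) and (iii).
\end{proof}

What remains is the usual correctness argument for PC \citep{SGS2000}, together with a
choice of start for part (b).

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(c) By Lemma~\ref{lem:accept} and faithfulness, every recorded set d-separates its
pair. So all true edges are present throughout the run, and the true skeleton is reached
exactly when the stated condition holds. In that case the orientations are correct too.
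Indeed, for a path \(X-W-Y\) with non-adjacent end points, the recorded set blocks the
path, and so omits \(W\) exactly when \(W\) is a collider. Meek's rules then return the
true CPDAG.

(a) Let \(\bZ\) be an admissible separator for \((X,Y)\). As all true edges are always
present, (ii) ensures that \(\bZ\) is tried in round \(|\bZ|\), unless \(X-Y\) is gone
already. Either way the edge is absent at the end. This applies to every false edge, so
(c) gives the claim.

(b) Let \(X,Y\in\bV\) be non-adjacent. Start from the true skeleton with \(X-Y\) added,
recording for each absent edge the parents of its later end point. This start is valid.
Every set tried for \(X-Y\) satisfies (ii), and by (c) one of them satisfies (i) and
(iii).
\end{proof}

\textbf{Remark.} The moralisation criterion is only a convenience; the same step follows
directly from the definition of d-separation. Suppose that \(\bZ\cup\{R\}\) d-separates
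\(X\) and \(Y\). So does \(\bZ\), since a path that is open given \(\bZ\) cannot pass
through the childless node \(R\). If \(\bZ\) d-separated neither \(X\) nor \(Y\) from
\(R\), there would be open paths \(p\) from \(X\) to \(R\), avoiding \(Y\), and \(q\)
from \(Y\) to \(R\), avoiding \(X\). Join them at the first node \(W\) of \(p\) that
lies on \(q\). Given \(\bZ\cup\{R\}\), the resulting path from \(X\) to \(Y\) can only
be blocked at \(W\). If \(W\) is a non-collider on it, then it is one on \(p\) or \(q\),
so \(W\notin\bZ\cup\{R\}\). If \(W\) is a collider, follow \(p\) from \(W\) while its
edges point forwards. This ends at \(R\) or at a collider of \(p\), so \(W\) has a
descendant in \(\bZ\cup\{R\}\). In both cases the path is open, a contradiction.

\section{Distributions for the illustrations}
\label{app:examples}

This appendix is needed only for the counterexamples.

\subsection*{Illustrations~\ref{ex:counter} and~\ref{ex:versions}}

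Take all nodes to be binary. The conditional probabilities of the value 1 given the
parents range over an open unit cube. For any DAG on discrete variables, the parameters
giving an unfaithful distribution form a Lebesgue null set
\citep[Theorem~7]{Meek1995b}. The only non-constant test indicator is \(R=R_C\), and
conditioning on \(R_C\) in \(\cD\) opens the same paths between nodes of \(\bV\) as
conditioning on its only child \(R\) in \(\cD_R\). So (A1) holds almost everywhere.

For (A2), fix a test involving \(C\), and let \(E_r\) be the set of parameters for
which the tested independence holds given \(R_C=r\). This is the common zero set of
finitely many polynomials, so it is either the whole cube or a null set. Replacing
each \(\mathrm{P}(R_C=1\mid x,y)\) by its complement maps the cube onto itself and
exchanges \(E_0\) and \(E_1\). Hence both are the whole cube or both are null. There
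are finitely many tests, so (A2) holds almost everywhere as well.

\subsection*{Illustration~\ref{ex:faith}}

An independence between sets implies one between single variables. It therefore
suffices to find, for each pair and each conditioning set, one \(2\times2\) table with
non-zero determinant. The distribution is unchanged by exchanging \(X\) with \(Y\), and
separately by exchanging \(R_X\) with \(R_Y\). This leaves the following cases.

\begin{center}
\begin{tabular}{lllr}
\toprule
Pair & Given & Rows of the table (times 40) & Determinant \\
\midrule
\(X,Y\) & -- & \((5,9),\ (9,17)\) & \(4\) \\
 & \(R_X=1\) & \((2,3),\ (3,4)\) & \(-1\) \\
 & \(R_X=1,\ R_Y=0\) & \((1,2),\ (2,3)\) & \(-1\) \\
\midrule
\(R_X,R_Y\) & -- & \((4,8),\ (8,20)\) & \(16\) \\
 & \(X=0\) & \((2,3),\ (3,6)\) & \(3\) \\
 & \(X=0,\ Y=0\) & \((1,1),\ (1,2)\) & \(1\) \\
\midrule
\(R_X,X\) & -- & \((5,7),\ (9,19)\) & \(32\) \\
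 & \(Y=0\) & \((2,3),\ (3,6)\) & \(3\) \\
 & \(R_Y=1\) & \((2,2),\ (3,5)\) & \(4\) \\
 & \(Y=0,\ R_Y=1\) & \((1,1),\ (1,2)\) & \(1\) \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
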